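# Optimal Span Methods Converge at the Golden Ratio: The Softmax Unigram Model Under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax unigram model with Zipfian frequencies was proposed as a minimal problem on which rotation-invariant optimizers struggle and sign descent succeeds. We ask how much one gradient can achieve on this problem, and determine the optimal rate among methods whose iterates stay in the span of past gradients. As the vocabulary size $d$ grows, the smallest relative loss reachable with $T$ gradients lies between $1/F_{T+1}$ and $1/F_{T-2}$, where $F_n$ is the $n$-th Fibonacci number. The optimal rate is therefore the golden ratio $\varphi$. To reach a fixed loss, $(1+o(1))\log_\varphi\log d$ gradients are necessary and sufficient. The lower bounds assume only a weak bound on the method's coefficients. Sign descent needs exponentially more steps, whatever its learning rates.

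## 1. Introduction

Token frequencies in text are heavy-tailed, and this imbalance is a leading explanation for the advantage of Adam over gradient descent (GD) in language modelling [7]. Yadav et al. [14] isolate the effect in a single convex function, the KL divergence from a Zipf distribution on $d$ tokens to the softmax of a vector of logits. They obtain the rate $O(\log^2 d/T)$ for sign descent and $O(d/T)$ for normalized GD, and they present the problem as a model of what makes language data hard for rotation-invariant algorithms.

These guarantees, like the later scaling laws of Benhaim et al. [2], concern particular algorithms. They leave open how hard the problem itself is. The usual worst-case lower bounds do not help, because the objective is one explicit function and there is nothing for an adversary to choose. We therefore ask:

*What is the smallest loss that any rotation-invariant method can reach on this function with $T$ gradients?*

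The answer comes from viewing a gradient query as a gate that exponentiates every coordinate. The algorithm is then a circuit that must compute $\log p$ from the frequency vector $p$, and its loss is governed by the number of frequency scales that it can tell apart. A gate can cut many ranges of frequencies in two at once, but it cannot cut both halves of a range that the previous gate has just cut. This gives the Fibonacci recursion, and a scalar iteration attains it.

Our contributions are the following.

1. We prove that every span method with coefficients at most $\exp(d^{o(1)})$ has relative loss at least $1/F_{T+1}-o(1)$ after $T$ gradients.
2. We construct a rotation-invariant method that meets this bound with three additional gradients.
3. We show that $(1+o(1))\log_\varphi\log d$ gradients give vanishing loss on every distribution, so Zipf's law is asymptotically the hardest one. On Zipf's law, sign-based methods need at least $(1-o(1))\log d/\log\log d$ steps.

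## 2. Background and Preliminaries

**Notations.** Scalar functions act on vectors coordinate-wise, $\mathbf 1$ is the all-ones vector, and $\sigma$ is the softmax. Let $H=\sum_{j\le d}1/j$, so that $\log d\le H\le1+\log d$. The Fibonacci numbers start from $F_1=F_2=1$ and satisfy $\varphi^{n-2}\le F_n\le\varphi^{n-1}$, where $\varphi=(1+\sqrt5)/2$. The letter $C$ denotes absolute constants, and $d$ is always larger than a suitable absolute constant.

**Span Methods.** We use the standard linear span model [9], keeping track of the size of the coefficients.

**Definition 2.1** *For $B\ge1$, a $B$-span sequence for $f$ has $\theta_0=0$ and*
$$\theta_t=\sum_{s<t}c_{ts}\nabla f(\theta_s),\qquad |c_{ts}|\le B .$$

Thus $\theta_T$ costs $T$ gradients. The coefficients may be negative, may be random, and may depend on $f$ in any way. GD, normalized GD, momentum methods and nonlinear conjugate gradient all stay in this span, with or without weight decay.

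So does every deterministic first-order algorithm that starts at $0$ and commutes with all orthogonal changes of coordinates, which is what we mean by rotation-invariant. Indeed, the reflection across the span of the past gradients leaves all past answers unchanged, so it must fix the next iterate.

**Beurling's Inequality.** Our proofs use one non-elementary result, from Beurling [3, p. 96]. We state it following Rippon and Stallard [11, Lemma 5.2].

**Theorem 2.1** *Let $P$ be entire, and let $M(t)$ and $m(t)$ be the maximum and minimum of $|P|$ on the circle $|z|=t$. Let $0\le r_1<r_2$ and $0<\lambda<M(r_1)$, and put $E=\{t\in(r_1,r_2):m(t)\le\lambda\}$. Then*
$$\log\frac{M(r_2)}{\lambda}>\frac{\pi}{4\sqrt2}\exp\Big(\frac12\int_E\frac{dt}{t}\Big)\log\frac{M(r_1)}{\lambda}.$$

## 3. Optimal Rate on the Softmax Unigram Model

For a probability vector $p\in\mathbb R^d$, the objective of [14] is
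$$\boxed{f(\theta)=\mathrm{KL}(p\,\|\,\sigma(\theta))}\tag{1}$$
Its gradient is $\nabla f(\theta)=\sigma(\theta)-p$.

**Assumption 3.1** *The frequencies follow Zipf's law: $p_k=1/(kH)$ for $k\in[d]$.*

Under this assumption $\min f=0$ and $f(0)=(\frac12+o(1))\log d$. The optimal logits spread the mass of $p$ almost evenly over a range of length $\log d$. Our first lemma shows that an iterate can only match this spread with a Fibonacci number of plateaus.

**Lemma 3.1** *Suppose Assumption 3.1 holds and $1\le T\le\log d$. Let $N=F_{T+1}$. For every $B$-span sequence, $[d]$ has a partition into possibly empty sets $X,S_0,S_1,\dots,S_N$ such that*

1. *$\sum_{k\in X}p_k\le CN\log\log(Bd)/H$;*
2. *$\sigma(\theta_T)_k\le e^{-H}p_k$ for all $k\in S_0$;*
3. *within each of $S_1,\dots,S_N$, the entries of $\theta_T$ differ by at most $4$.*

A staircase with $N$ steps leaves a $1/N$ fraction of the initial loss, which gives the lower bound.

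**Theorem 3.1** *Under Assumption 3.1, every $B$-span sequence satisfies, for all $T\ge1$,*
$$f(\theta_T)\ge\frac{\log d}{2F_{T+1}}-C\log\log(Bd).$$

For the upper bound, we first show that gradients can be used as gates. An *exponential program* with $m$ gates is a list of vectors $w_1,\dots,w_{m+1}$ in which each $w_j$ is a prescribed linear combination of $\mathbf 1,p,e^{w_1},\dots,e^{w_{j-1}}$. Its output is $w_{m+1}$.

**Lemma 3.2** *Suppose the coefficients of a program and the entries of $e^{w_1},\dots,e^{w_m}$ are at most $A\ge1$ in absolute value. Let $\theta_j=w_j-\bar w_j\mathbf 1$, where $\bar w_j$ is the average entry of $w_j$. Then $0,\theta_1,\dots,\theta_{m+1}$ is a $B$-span sequence with $B=(m+1)dA^2$. A rotation-invariant algorithm can generate it from the values and gradients of $f$ at the iterates, without knowing $p$.*

Our main program is the following iteration. Fix an integer $n\ge0$ and a resolution $\ell\ge1$. For $j\in[n]$, put $a_j=F_{n+1-j}\ell$ and $\gamma_j=e^{a_j}$. Starting from $u_0\in[0,1]$, compute
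$$g_j=e^{-\gamma_ju_{j-1}},\qquad u_j=1-g_j-(1-e^{-\gamma_j})u_{j-1},\qquad \hat y=\sum_{j=1}^na_jg_j.\tag{2}$$
Each step uses one gate. The next lemma shows that the gates read off $\log(1/u_0)$ in the Fibonacci number system.

**Lemma 3.3** *Let $R=F_{n+2}\ell$ and $\Delta=n+1+\log(4R)$. We always have $u_j,g_j\in[0,1]$ and $\hat y\in[0,R]$. Moreover, there is a function $\mathcal E$ on $[0,R)$ such that*
$$e^{-y-1}\le u_0\le e^{-y}\quad\Longrightarrow\quad\big|\hat y-\ell\lfloor y/\ell\rfloor\big|\le\mathcal E(y).$$
*It satisfies $\mathcal E(y)\le n$ whenever $\operatorname{dist}(y,\ell\mathbb Z)\ge\Delta$, and its average over $[0,R)$ is at most $7\Delta^2$.*

Tokens near the grid $\ell\mathbb Z$ may be decoded incorrectly. If their logits come out too large, they can dominate the softmax. Three more gates detect and suppress them.

**Theorem 3.2** *Under Assumption 3.1, for every $T\ge1$ there is a deterministic rotation-invariant method with $B\le d^{C}$ such that*
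$$f(\theta_{T+3})\le\frac{\log d}{2F_{T+1}}+CF_{T+1}\log\log d .$$

A more careful correction keeps the same rate until the loss vanishes, and it needs no assumption on $p$.

**Theorem 3.3** *There is a rotation-invariant method, randomized through a single scalar, with $B\le\exp(\log^2d)$ and*
$$T\le\log_\varphi\log d+C\sqrt{\log\log d},$$
*such that $\mathbb E f(\theta_T)\le\exp(-\sqrt{\log\log d})$ for every probability vector $p\in\mathbb R^d$.*

Together, these theorems identify the complexity of the problem.

**Corollary 3.1** *Suppose Assumption 3.1 holds and $\log^2d\le\log B\le d^{o(1)}$. Let $f_T^{\rm opt}$ be the minimum of $f(\theta_T)$ over all $B$-span sequences. For every fixed $T\ge4$,*
$$\frac1{F_{T+1}}\le\liminf_{d\to\infty}\frac{f_T^{\rm opt}}{f(0)}\le\limsup_{d\to\infty}\frac{f_T^{\rm opt}}{f(0)}\le\frac1{F_{T-2}}.$$
*If also $\log\log B\le(\log d)^{o(1)}$, then for every fixed $\varepsilon>0$,*
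$$\min\{T:f_T^{\rm opt}\le\varepsilon\}=(1+o(1))\log_\varphi\log d .$$

The lower bound is proved in Appendix A, and the remaining statements in Appendix B.

## 4. Comparison with Sign Descent

Sign descent leaves the span of the gradients, so Theorem 3.1 does not apply to it. It faces a different obstacle: it cannot separate two frequent tokens while it underestimates both.

**Proposition 4.1** *Suppose Assumption 3.1 holds and $\theta_0=0$. Suppose each $\theta_t$ lies in the span of $\operatorname{sign}(\nu_0),\dots,\operatorname{sign}(\nu_{t-1})$, where $\nu_s$ is a convex combination of $\nabla f(\theta_0),\dots,\nabla f(\theta_s)$. Then*
$$f(\theta_T)\ge\frac{\big(\log d-(T+1)\log(3H)\big)_+^2}{2H}-1 .$$

The proof is in Appendix C. The proposition covers sign descent with any learning rates, weight decay and averaging of past gradients. All such methods have relative loss $1-o(1)$ when $T=o(\log d/\log\log d)$, and they need $(1-o(1))\log d/\log\log d$ steps to reach a fixed loss. By Corollary 3.1, the best rotation-invariant method is exponentially faster.

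This is consistent with the experiments in [14], which test standard optimizers. Our methods use very large coefficients of both signs and rely on exact gradients. They determine the query complexity and are not proposed for training.

## 5. Related Works

Kunstner et al. [7] connect class imbalance to the gap between Adam and GD. Yadav et al. [14] introduce the problem studied here. Kunstner and Bach [6] derive scaling laws for a bigram model with square loss. Benhaim et al. [2] treat cross-entropy, where they show that constant-step GD needs polynomially many iterations in $d$. For sign descent they assume a model of random residuals, which predicts relative loss $1/T$ when $T\ll\log d$. Proposition 4.1 shows that the exact dynamics depart from this model for $T=o(\log d/\log\log d)$, and it leaves their main regime $T\gg\log d$ untouched. Large steps are also known to speed up GD on logistic regression [8, 13]. All of these results analyze specific update rules. We know of no earlier determination of the optimal rate of span methods on (1).

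Several of our ingredients are classical. Interval reduction by Fibonacci numbers is due to Kiefer [5], and the comparison scheme imitated by (2) is essentially that of Ferguson [4]. Digit extraction and the iteration of folding maps are standard in neural network approximation [1, 12], as is forming products from finite differences of an activation function [10]. The lower bound combines Beurling's inequality with a count of pieces, in the spirit of [12]. The new step there is the restriction on consecutive splits, which replaces the growth rate $2$ by $\varphi$.

## 6. Conclusion and Future Works

On the Zipfian unigram model, the optimal span method reduces the loss by the golden ratio per gradient, and we have located its loss curve to within three gradients. We have not closed this last gap. We also do not know whether the bound on the coefficients can be removed, or whether random queries outside the span can help. Our results are asymptotic in $d$ and assume exact arithmetic. The optimal rates with noisy gradients, and for the softmax linear model, are natural next questions.

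## Appendix A. Proofs for the Lower Bound

Identify token $k$ with the point $x=1/k$. Let $\mu$ be the measure that puts mass $1/k$ at this point, so that $\mu=Hp$. Comparing the sum with an integral gives
$$\mu([a,b])\le\log(b/a)+\min\{b,1\},\qquad 0<a\le b.\tag{3}$$

### A.1. An Auxiliary Lemma

**Lemma A.1** *Let $K\ge2$ and $0\le r<b\le1/K$. Let $h$ be entire and real on $\mathbb R$. Suppose $|h(z)-h(0)|\le e^K$ for $|z|\le b$, and $\max_{|z|\le r}|h|\ge4K$. Then*
$$\mu\{x\in(r,b]:|h(x)|\le K\}\le C\log K .$$

**Proof** If $|h(0)|>2e^K$, the set is empty, so assume otherwise. Since $\mu([b/2,b])\le2$, we may also assume $r<b/2$ and consider only $x<b/2$.

Let $P$ be the Taylor polynomial of $h$ at $0$ of degree $D=\lceil2K\rceil$. Cauchy's estimates give $|h-P|\le e^K2^{-D}\le1$ on $|z|\le b/2$. It therefore suffices to bound the mass of
$$E_0=\{x\in(r,b/2):|P(x)|\le2K\}.$$
The maximum modulus of $P$ satisfies $M(r)\ge3K$ and $M(b/2)\le4e^K$. Theorem 2.1 with $\lambda=2K$ gives $\int_{E_0}dx/x\le2\log K+C$.

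The polynomial $P^2-4K^2$ is nonzero, so $E_0$ is a union of at most $2D+1$ intervals. By (3), $\mu(E_0)\le2\log K+C+(2D+1)/K\le C\log K$. ■

### A.2. Proof of Lemma 3.1

Regard $q_t=\sigma(\theta_t)$ and $v_t=\log q_t$ as functions of the token $x$. Since $q_0$ is constant, we have
$$v_t(x)=\alpha_t+\beta_tx+\sum_{s=1}^{t-1}c_{ts}q_s(x)\le0,\tag{4}$$
where $\alpha_t\in\mathbb R$ and $|\beta_t|\le TB$. Put $G=50TBd^2$ and $K=(T+1)\log G$.

We proceed in stages $t=0,\dots,T$, discarding some tokens at each stage. The remaining tokens are *live*. At stage $t$ they are covered by disjoint intervals $(a,b]\subset(0,1/K]$, called *pieces*. Intervals without live tokens are deleted. Each piece carries its own entire functions $Q_1,\dots,Q_t$, real on $\mathbb R$, such that
$$|Q_s(z)|\le e^3\ \text{ for }|z|\le b,\qquad |Q_s(x)-q_s(x)|\le G^se^{-K}\ \text{ for live }x\in(a,b].\tag{5}$$
At stage $0$ we take the single interval $(0,1/K]$. The tokens outside it are discarded and have $\mu$-mass at most $1+\log K$.

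**Step 1: Pass from stage $t-1$ to stage $t$.** For a piece $(a,b]$, define its *exponent*
$$h(z)=\alpha_t+\beta_tz+\sum_{s=1}^{t-1}c_{ts}Q_s(z).$$
By (5), $|h(z)-h(0)|\le(1+2e^3)TB\le e^K$ for $|z|\le b$. At the live tokens of the piece, (4) and (5) give
$$|h(x)-v_t(x)|\le\tfrac1{50}G^te^{-K}\le1,\qquad\text{and hence}\qquad h(x)\le1.\tag{6}$$

If $|h(0)|>4K$, set $r=0$. Otherwise, let $r$ be the largest radius in $[0,b]$ such that $|h|\le30K$ on $|z|\le r$. Put $r^-=r/(34K)$.

Replace the piece by its *lower child* $(a,r^-]$ and its *upper child* $(\max\{a,r\},b]$, either of which may be empty. Discard the tokens of the piece in $(r^-,r]$, and the tokens of the upper child with $|h(x)|\le K$. Both children inherit $Q_1,\dots,Q_{t-1}$. Set $Q_t=e^h$ on the lower child and $Q_t=0$ on the upper child.

We check (5). If the lower child survives, then $r>0$, so $|h-h(0)|\le34K$ on $|z|\le r$. The Schwarz lemma gives
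$$|h(0)|\le4K,\qquad|h(z)-h(0)|\le1\ \text{ for }|z|\le r^-.\tag{7}$$
This child contains a live token, so (6) and (7) give $h(0)\le2$. Thus $|e^h|\le e^3$ on $|z|\le r^-$. At its live tokens, $|e^h-q_t|\le e|h-v_t|\le G^te^{-K}$.

At a live token of the upper child we have $|h(x)|>K$ and $h(x)\le1$. Hence $h(x)<-K$, and
$$q_t(x)\le e^{1-K}\le G^te^{-K}.\tag{8}$$
So (5) holds for both children.

If the upper child is a nonempty interval, then $r<b$ and $\max_{|z|\le r}|h|\ge4K$. By (3) and Lemma A.1, processing one piece discards $\mu$-mass at most $C\log K$.

**Step 2: Two new siblings cannot both split.** Say that a piece *splits* if both of its children survive. Suppose a piece with exponent $h$ splits at stage $t<T$ into $I^-=(a,r^-]$ and $I^+=(r,b]$. These pieces carry the same functions except for $Q_t$. At stage $t+1$, their exponents are therefore $w$ on $I^+$ and $w+ce^h$ on $I^-$, for one entire function $w$ and $c=c_{t+1,t}$.

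Suppose both have surviving lower children. The lower child of $I^+$ ends to the right of $r$, so (7) applied to $w$ gives
$$|w(0)|\le4K,\qquad |w(z)|\le4K+1\ \text{ for }|z|\le r.$$
Applying (7) on $I^-$ gives $|w(0)+ce^{h(0)}|\le4K$. Consequently $|ce^{h(0)}|\le8K$. Using (7) for $h$, we get
$$|w(z)+ce^{h(z)}|\le4K+1+8eK\le30K\qquad\text{for }|z|\le r^-.$$
The radius chosen for $I^-$ is thus its right endpoint, and $I^-$ has no upper child. Hence at most one of $I^-$ and $I^+$ splits at stage $t+1$.

**Step 3: Count the pieces.** Let $N_t$ be the number of pieces at stage $t$. By Step 2, each piece of stage $t-1$ has at most one child that splits at stage $t+1$. Therefore
$$N_{t+1}\le N_t+N_{t-1}.$$
Since $N_0\le1$ and $N_1\le2$, we obtain $N_t\le F_{t+2}$.

Let $X$ be the set of all discarded tokens. We have $\sum_{t<T}N_t\le F_{T+3}\le3N$, and $T\le\log d$ implies $\log K\le C\log\log(Bd)$. Thus $\mu(X)\le CN\log\log(Bd)$, which is claim 1.

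Let $S_0$ consist of the live tokens in the upper children created at stage $T$. Since $K\ge4\log d+2\ge1+H+\log(dH)$, claim 2 follows from (8).

Stage $T$ creates at most $N_{T-1}\le N$ lower children. Let $S_1,\dots,S_N$ be their sets of live tokens. On each of them, $|v_T-h(0)|\le2$ by (6) and (7). This proves claim 3, because $\theta_T-v_T$ is constant. ■

### A.3. Proof of Theorem 3.1

If $T>\log d$, then $F_{T+1}>\log d$ and the claim is trivial. Otherwise, apply Lemma 3.1. Write $q=\sigma(\theta_T)$ and $\xi_k=\log(p_k/q_k)$, and draw $k$ from $p$. Since $p_k\,(\log(q_k/p_k))_+\le q_k$,
$$f(\theta_T)=\mathbb E\,\xi\ge\mathbb E\,\xi_+-1.\tag{9}$$

Fix $0\le s<H$ and consider the tokens with $\xi_k\le s$. None lies in $S_0$. Those with $\xi_k<-\log H$ satisfy $Hp_k<q_k$, so their $\mu$-mass is at most $1$. Within one set $S_i$ with $i\ge1$, the condition $-\log H\le\xi_k\le s$ confines $\log p_k$ to an interval of length $s+\log H+4$. By (3), these tokens have $\mu$-mass at most $s+\log H+5$. Adding the mass of $X$ gives
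$$\Pr(\xi\le s)\le N(s+\Lambda)/H,\qquad\Lambda=C\log\log(Bd).$$
Therefore
$$\mathbb E\,\xi_+\ge\int_0^{H/N}\Big(1-\frac{N(s+\Lambda)}H\Big)ds=\frac H{2N}-\Lambda.\tag{10}$$
Combining (9) and (10) proves the theorem. ■

## Appendix B. Proofs for the Upper Bounds

### B.1. Proof of Lemma 3.2

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $Z_j=\langle\mathbf 1,e^{w_j}\rangle\le dA$. Then
$$\Pi\mathbf 1=0,\qquad\Pi p=-\nabla f(0),\qquad\Pi e^{w_j}=Z_j\big(\nabla f(\theta_j)-\nabla f(0)\big).$$
Applying $\Pi$ to the definition of $w_j$ expresses $\theta_j$ through earlier gradients, with coefficients at most $(m+1)dA^2$.

It remains to compute the $Z_j$. The averages of $\mathbf 1$, $p$ and $e^{w_i}$ are $1$, $1/d$ and $Z_i/d$, so $\bar w_j$ is determined by $Z_1,\dots,Z_{j-1}$. Since $\theta_j\perp\mathbf 1$, the definition of $f$ gives
$$\log(Z_j/d)=\bar w_j+f(\theta_j)-f(0)-\langle\nabla f(0),\theta_j\rangle.$$
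The algorithm handles vectors only through linear combinations and inner products, so it is rotation-invariant. ■

### B.2. Proof of Lemma 3.3

The map $\psi_\gamma(u)=1-e^{-\gamma u}-(1-e^{-\gamma})u$ is concave, vanishes at $0$ and $1$, and is at most $1$ on $[0,1]$. Hence $u_j,g_j\in[0,1]$. Also,
$$\sum_{i=j}^na_i=(F_{n+3-j}-1)\ell,\tag{11}$$
so $0\le\hat y\le R$.

**Step 1: Define the exact digits.** Set $(\epsilon_0,y_0)=(0,y)$. For $j\in[n]$, use the following rules.

| Case | Condition | $\epsilon_j$ | $y_j$ | Digit $\delta_j$ |
|---|---|---|---|---|
| (i) | $\epsilon_{j-1}=0$ and $y_{j-1}\ge a_j$ | $0$ | $y_{j-1}-a_j$ | $1$ |
| (ii) | $\epsilon_{j-1}=0$ and $y_{j-1}<a_j$ | $1$ | $y_{j-1}$ | $0$ |
| (iii) | $\epsilon_{j-1}=1$ | $0$ | $y_{j-1}$ | $0$ |

By induction, $0\le y_j<F_{n+2-j-\epsilon_j}\,\ell$. In particular $0\le y_n<\ell$, and so $\sum_ja_j\delta_j=\ell\lfloor y/\ell\rfloor$.

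Call step $0$ *unsafe* if $y<\Delta$. Call step $j\ge1$ unsafe if $\epsilon_{j-1}=0$ and $|y_{j-1}-a_j|<\Delta$. All other steps are *safe*.

**Step 2: The iteration follows the digits.** We claim that if steps $0,\dots,j$ are safe, then
$$y_j\ge\Delta,\qquad\big|\log|u_j-\epsilon_j|+y_j\big|\le j+1,$$
and, for $j\ge1$, $a_j|g_j-\delta_j|\le1$.

The first inequality is immediate from the rules. The second holds at $j=0$ by hypothesis. For the inductive step, write $\beta=|u_{j-1}-\epsilon_{j-1}|$ and $\gamma=\gamma_j\in[e,e^R]$. Then $\beta\le e^{j-\Delta}\le1/(4R)$.

*Case (i).* Safety gives $\gamma\beta\le1/(4R)$. Thus $1-g_j\le1/(4R)$, and
$$\gamma\beta\ge u_j\ge\gamma\beta-(\gamma\beta)^2/2-\beta\ge\gamma\beta/2 .$$

*Case (ii).* Safety gives $\gamma\beta\ge4R$. Thus $g_j\le e^{-4R}\le1/\gamma\le\beta$, and
$$1-u_j=g_j+(1-e^{-\gamma})\beta\in[\beta/2,2\beta].$$

*Case (iii).* Here $u_{j-1}=1-\beta\ge1/2$, so $a_jg_j\le\gamma e^{-\gamma/2}\le1$. The definition of $\psi_\gamma$ gives $u_j\le\beta$, and concavity gives
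$$u_j\ge2\beta\,\psi_\gamma(1/2)=(1-e^{-\gamma/2})^2\beta\ge\beta/2 .$$

In each case $a_j|g_j-\delta_j|\le1$, and the logarithmic error grows by at most $\log2$. This proves the claim.

**Step 3: Bound the error.** Put $\mathcal E(y)=n$ if all steps are safe. Put $\mathcal E(y)=n+F_{n+3-j}\ell$ if the first unsafe step is $j$. Step 2 and (11) show that $\mathcal E$ bounds the error. Since $y_j\equiv y\pmod\ell$, all steps are safe when $\operatorname{dist}(y,\ell\mathbb Z)\ge\Delta$.

For $j\ge1$, the difference $y-y_{j-1}$ is determined by the string $\epsilon_1,\dots,\epsilon_{j-1}$. This string has no two consecutive ones, so there are at most $F_{j+1}$ possibilities. Step $j$ is therefore unsafe on a set of $y$ of length at most $2\Delta F_{j+1}$, and this bound also holds for $j=0$. Finally,
$$F_{j+1}F_{n+3-j}\le\varphi^{n+2}\le3F_{n+2}.$$
Hence the average of $\mathcal E$ is at most $n+6(n+1)\Delta\le7\Delta^2$. ■

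### B.3. Proof of Theorem 3.2

We first record two facts that are also used in the next proof.

Suppose (2) is run coordinate-wise, with $y\in[0,R)^d$ and $e^{-y-1}\le u_0\le e^{-y}$. Let $z=y-\hat y\in[-R,R]^d$. Since $u\le e^u-1\le2u$ on $[0,1]$, two more gates produce a vector
$$W=e^{\hat y+u_0}-e^{\hat y}\qquad\text{with}\qquad e^{-z-1}\le W\le2e^{-z}.$$
For any threshold $\tau$, one further gate produces $\chi_\tau=\exp(-e^\tau W/4)$. In each coordinate,
$$\chi_\tau\ge\tfrac12\ \text{ if }z\ge\tau,\qquad 0\le\chi_\tau\le\exp(-e^{\tau-z}/11)\ \text{ always}.\tag{12}$$

Next, let $\tilde p$ be a positive probability vector, and suppose $\theta=\log\tilde p+\zeta$ up to a constant shift. Then
$$f(\theta)=\mathrm{KL}(p\|\tilde p)+\log\mathbb E_{\tilde p}e^\zeta-\mathbb E_p\zeta\le\mathrm{KL}(p\|\tilde p)+\max_k\zeta_k-\mathbb E_p\zeta.\tag{13}$$

Now let $N=F_{T+1}$. If $N>\log d$, staying at $0$ proves the theorem. Otherwise, take
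$$n=T-1,\qquad R=1+\log(dH),\qquad\ell=R/N,\qquad u_0=p,\qquad y=-\log p .$$
Since $\varphi^n\le N$, we have $\Delta\le C\log\log d$. Set $\tau=\ell+n+\log(11R)$ and output
$$-\hat y-2R\chi_\tau=\log p+\zeta,\qquad\text{where }\zeta=z-2R\chi_\tau .$$
By (12), $z_k\ge\tau$ implies $\zeta_k\le0$. Hence $\max_k\zeta_k\le\tau$.

Let $\rho=y-\ell\lfloor y/\ell\rfloor$. If $\operatorname{dist}(y_k,\ell\mathbb Z)\ge\Delta$, Lemma 3.3 gives $|z_k-\rho_k|\le n$. Then (12) gives $(\chi_\tau)_k\le e^{-R}$, so $\zeta_k\ge\rho_k-n-1$. Every other token satisfies $\zeta_k\ge-3R\ge\rho_k-4R$.

By (3), the $p$-probability that $y$ lies in a given interval of length $s$ is at most $(s+1)/H$. The tokens within $\Delta$ of the grid therefore have probability at most $(N+1)(2\Delta+1)/H$. Likewise $\Pr(\rho\le s)\le N(s+1)/H$, and integrating as in (10) gives $\mathbb E_p\rho\ge H/(2N)-1$. Since $R\le2H$, (13) bounds the loss by
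$$\tau-\frac H{2N}+n+2+CN\Delta\le\frac{\log d}{2N}+CN\log\log d .$$

The program has $n+3=T+2$ gates. Each $u_j$ is a combination of $\mathbf 1,u_0,g_1,\dots,g_j$ with coefficients at most $j+1$. All coefficients of the program are therefore at most $e^{CR}$, and all gate values are at most $e^{R+1}$. Lemma 3.2 realizes the output, up to a constant shift, as $\theta_{T+3}$ with $B\le d^C$. ■

### B.4. Proof of Theorem 3.3

Set
$$L=2\log d,\qquad r=\lceil3\sqrt{\log L}\,\rceil,\qquad M=2^r,\qquad R=2ML .$$
Let $\tilde p=(1-1/d)p+\mathbf 1/d^2$. Then $\mathrm{KL}(p\|\tilde p)\le2/d$ and $0\le-\log\tilde p\le L$. Draw $\omega$ uniformly from $[0,L)$ and put $y=M(\omega\mathbf 1-\log\tilde p)$. Each $y_k$ is uniform on a subinterval of $[0,R)$ of length $R/2$.

**Step 1: Raise to the power $M$.** Start from $s_0=e^{-\omega}\tilde p$ and use $r$ gates to compute
$$s_{i+1}=2M^2\big(e^{-s_i/M}-\mathbf 1+s_i/M\big).$$
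For $0\le s_i\le1$, Taylor's theorem gives
$$e^{-1/M}s_i^2\le\Big(1-\frac1{3M}\Big)s_i^2\le s_{i+1}\le s_i^2.$$
Thus $u_0=s_r$ satisfies $e^{-y-1}\le u_0\le e^{-y}$.

**Step 2: Extract the digits.** Let $n$ be the largest integer with $F_{n+2}\le R$, and let $\ell=R/F_{n+2}\in[1,2)$. Then $n\le\log_\varphi R$. Run (2) and put $z=y-\hat y$. By Lemma 3.3, every token satisfies
$$\mathbb E_\omega|z_k|\le2+14\Delta^2\le C\log^2R.\tag{14}$$

**Step 3: Correct overestimates according to their size.** Let $m=\lceil\sqrt{\log R}\,\rceil$, $\kappa=R^{1/m}$ and $\tau_i=\kappa^i$. Use $m+2$ gates to compute
$$V=2\kappa\sum_{i=0}^{m-1}\tau_i\chi_{\tau_i}.$$
If $\tau_i\le z_k\le\tau_{i+1}$ for some $0\le i<m$, then (12) gives $V_k\ge\tau_{i+1}\ge z_k$. Since $\tau_0=1$ and $\tau_m=R$, we have $z-V\le1$ in every coordinate.

In the other direction, $\tau(\chi_\tau)_k\le2|z_k|$ when $z_k\ge\tau/2$. Otherwise, (12) gives $\tau(\chi_\tau)_k\le\tau\exp(-e^{\tau/2}/11)\le C$. Hence $V-z\le Cm\kappa(1+|z|)$.

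**Step 4: Bound the loss and the cost.** Output
$$-\frac{\hat y+V}M=\log\tilde p-\omega\mathbf 1+\frac{z-V}M .$$
By (13) and (14), its expected loss is at most $2/d+Cm\kappa\log^2R/M$. We have $\sqrt{\log R}\le\sqrt{\log L}+C$, so $\kappa\le Ce^{\sqrt{\log L}}$, whereas $M\ge e^{2.07\sqrt{\log L}}$. The expected loss is therefore at most $\exp(-\sqrt{\log\log d})$ for large $d$.

By Lemma 3.2, the number of gradients is
$$r+n+m+3\le\log_\varphi\log d+C\sqrt{\log\log d}.$$
The coefficients of $s_i$ are at most $(4M)^{i+1}$. As in Appendix B.3, all coefficients and gate values are then at most $e^{CR}$. Since $R=(\log d)^{1+o(1)}$, we obtain $B\le\exp(\log^2d)$. ■

### B.5. Proof of Corollary 3.1

For the first statement, divide the bounds of Theorems 3.1 and 3.2 by $f(0)=(\frac12+o(1))\log d$, and use $\log\log(Bd)=o(\log d)$.

For the second, Theorem 3.1 shows that $f(\theta_T)\le\varepsilon$ forces
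$$\varphi^T\ge F_{T+1}\ge\frac{\log d}{2\varepsilon+2C\log\log(Bd)}=(\log d)^{1-o(1)}.$$
The matching upper bound follows from Theorem 3.3 by fixing a value of $\omega$ whose loss is at most the expectation. ■

## Appendix C. Proof of Proposition 4.1

Let $m_t=d/(3H)^t$. If $m_{T+1}<1$, the claim is trivial, so assume otherwise. We show by induction that for $t\le T$, the coordinates $k\le m_t$ of $\theta_t$ are all equal. This holds for $t=0$.

Suppose it holds up to time $t$. For $s\le t$ and $k\le m_{t+1}$,
$$\sigma(\theta_s)_k\le\frac1{\lfloor m_s\rfloor}\le\frac2{m_t}<\frac3{m_t}\le p_k .$$
All gradients so far are therefore negative on these coordinates. Each $\operatorname{sign}(\nu_s)$ equals $-1$ there, so $\theta_{t+1}$ is constant there. This completes the induction.

It follows that $p_k/\sigma(\theta_T)_k\ge m_T/(2Hk)\ge m_{T+1}/k$ for $k\le m_{T+1}$. Inequality (9) holds for any vector of logits, and gives
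$$f(\theta_T)\ge\frac1H\sum_{k\le m_{T+1}}\frac1k\log\frac{m_{T+1}}k-1\ge\frac{\log^2m_{T+1}}{2H}-1 .$$
The last step compares a decreasing sum with its integral. ■
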